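\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{condition}{Condition}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\setlist[enumerate]{label=(\roman*),itemsep=1pt,topsep=3pt}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\step}[1]{\par\smallskip\noindent\textbf{#1}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{A short proof of asymptotic normality for BLP models\\
with high-dimensional controls}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
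\maketitle

\begin{abstract}
This paper gives a short proof of the theorem of Jin (2026) that a cross-fitted
Neyman orthogonal estimator of the Berry, Levinsohn, and Pakes model with
high-dimensional controls is $\sqrt T$-asymptotically normal. The proof includes
the rates of the LASSO-based nuisance estimators and the validity of the standard
errors, and rests on three elementary lemmas. First, compactness replaces the
second-order analysis of the share inversion. Second, one lower bound on a
fixed-dimensional sample moment gives the rates of both the preliminary and the
final estimator. Third, Maurey's sampling argument reduces the LASSO analysis to
completing a square. The argument also needs fewer assumptions: it uses no second
derivative of the taste density, no upper eigenvalue bound on the controls, and no
pointwise rate for the approximation errors.
\end{abstract}

\section{Introduction}

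The random-coefficient logit model of \citet{berry1995}, or BLP, is the usual
starting point for estimating demand from market shares. When there are more
candidate product characteristics than markets, their effect on mean utility has
to be estimated with regularization. Mean utility, however, can be computed only
once the distribution of tastes is known, and that distribution is itself a target
of estimation.

\citet{jin2026} resolves this circularity. A penalized minimum-distance step gives
a preliminary estimate of the taste parameter, LASSO regressions give the nuisance
functions, and a cross-fitted orthogonal moment gives the final estimator. The main
theorem of that paper (Theorem 3.2) establishes $\sqrt T$-asymptotic normality under
rate conditions on the nuisance estimators. Its Theorem 4.1 verifies those rates,
and its Corollary 4.1 combines the two into feasible inference. The proofs draw on
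thirteen lemmas.\footnote{References to \citet{jin2026} follow the version of
October 30, 2026. Our conditions, theorems and corollary carry the same numbers as
their counterparts there.} We prove all of these results, for the same estimators
and with the same rates, from three.

The first simplification concerns the share inversion. Lemma A.4 of
\citet{jin2026} computes and bounds two derivatives of the inverse, which involves
second-order scores, the tensor of second derivatives of the logit map, and an
explicit eigenvalue bound. We use instead that the inverse depends on a market only
through its prices and true mean utilities. These lie in one compact set however
many controls there are. Uniform continuity on that set is all that is needed, and
no second derivative appears.

The second simplification is to treat the two nonlinear estimators together.
\citet{jin2026} analyzes the final estimator by a consistency theorem for extremum
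estimators. The preliminary estimator gets a separate argument, with a concentration
bound that is uniform in both the taste parameter and a growing number of moments.
We show that a single sample moment of fixed dimension grows at least linearly away
from the true parameter. Each estimator makes this moment small by its definition,
and both rates follow.

The third simplification concerns the LASSO. Lemmas A.9--A.13 of \citet{jin2026}
pass from sparse to restricted eigenvalues, split into cases to handle the
approximation error, bound the number of selected regressors through the
optimality conditions, and then extend the result to a generated regressor. We
replace these five lemmas with one. Its proof has no cone, no cases, and no count
of selected regressors.

Dropping these steps also drops the assumptions that served them; see
Remarks~\ref{rem:general}--\ref{rem:inference}. The only outside results we use are
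the invertibility of shares, which is needed to define the estimators, and textbook
facts such as the implicit function theorem, Hoeffding's inequality and Lindeberg's
central limit theorem.

\medskip
\textbf{Literature Review.}
First, this paper belongs to the asymptotic theory of BLP estimators with many
markets. \citet{freyberger2015} and \citet{jinxie2026} work with a fixed number of
characteristics, and \citet{gillen2019} and \citet{sawada2020} propose other
high-dimensional procedures. For the estimator studied here, the only earlier proof
we know is that of \citet{jin2026}, and we keep several of its ideas. These are
combining the moments so as to residualize the instruments (done there in the
population and here in the sample), separating local from global identification,
and perturbing the sparse eigenvalue when a regressor is estimated. That paper also
uses compactness to bound the level of the inverse.

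Second, our treatment of cross-fitting is the standard one of
\citet{chernozhukov2018} and \citet{chernozhukov2022}, although we invoke none of
their theorems. Obtaining a rate from a linear lower bound on a moment is classical
\citep{pakes1989}, as are the finite-net argument and the use of the first-order
condition \citep{newey1994}.

Third, the LASSO analysis in \citet{jin2026} follows \citet{bickel2009} and
\citet{belloni2013}. Ours uses inequality \eqref{eq:maurey}, which is not new. It is
a form of the transfer principle of \citet{oliveira2013} and of Lemma 2.7 in
\citet{lecue2017}, both proved by Maurey's empirical method, and we include its
short proof. Eigenvalue bounds with an $\ell_1$ remainder are also used by
\citet{raskutti2010} and \citet{negahban2012}. The entrywise comparison of sample
and population Gram matrices follows \citet[Section 10]{vandegeer2009}.

\medskip
\textbf{Organization of the Paper.}
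Section~\ref{sec:blp} recalls the share inversion. Section~\ref{sec:hd} states the
normality theorem, and Section~\ref{sec:lasso} the results on nuisance rates and
inference. Section~\ref{sec:conclusion} concludes. The appendices contain the
lemmas, their proofs, and the proofs of the theorems, in that order.

\medskip
\textbf{Notation.}
$\E_J$, $\E_T$ and $\E_{JT}$ average over products, markets, and both. For a set
$I$ of markets, $\E_I$ averages over $j\le J$ and $t\in I$. We often omit the
subscript $jt$ inside averages. The norm $\norm{\cdot}$ is Euclidean for vectors and
the operator norm for matrices, while $\norm{\cdot}_1$, $\norm{\cdot}_\infty$ and the
count of nonzero entries $\norm{\cdot}_0$ are entrywise. For $v\in\R^n$,
$\norm{v}_n=\norm{v}/\sqrt n$, and $v_S$ is the restriction of $v$ to the
coordinates in $S$. Constants $c,C,M$ are positive, nonrandom and independent of
$T$, and $c,C$ may change between occurrences. We write $a\lesssim b$ for
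$a\le Cb$, and $a\lesssim_P b$ if this holds with probability approaching one
(w.p.a.1). The $L^2$ norm of an estimated function integrates over its argument
with the estimate held fixed. Every estimator may be any measurable minimizer of
its criterion.

\section{Standard BLP Model}\label{sec:blp}

Each market $t=1,\dots,T$ has $J$ products and an outside good, with $J$ fixed. Let
$p_t,y_t,s_t\in\R^J$ collect prices, mean utilities and shares. The random part $b$
of the price coefficient has density $f(b,\sigma_0)$, from a known family indexed
by $\sigma\in\Theta_\sigma\subset\R^{d_\sigma}$. Shares are
$s_t=f_s(p_t,y_t,\sigma_0)$, where
\[
f_s(p,y,\sigma)=\int\pi(y+pb)f(b,\sigma)\,db,
\qquad
\pi_j(u)=\frac{e^{u_j}}{1+\sum_{k=1}^Je^{u_k}} .
\]
For every $p$, every $\sigma$, and every $s$ with positive entries summing to less
than one, the equation $f_s(p,y,\sigma)=s$ has exactly one solution $y\in\R^J$
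\citep{berry1994,berry1995}. Let $y_t(\sigma)$ be the solution for
$(p,s)=(p_t,s_t)$. Thus $y_t(\sigma_0)=y_t$.

\section{BLP models with high-dimensional controls}\label{sec:hd}

\subsection{Framework}

With controls $x_{jt}\in\R^{d_x}$ and instruments $z_{jt}\in\R^{d_z}$, the model is
\begin{equation}\label{eq:model}
\begin{aligned}
y_{jt}&=\alpha_0p_{jt}+f_{u0}(x_{jt})+\xi_{jt},
&\qquad \E[\xi_{jt}\mid x_{jt},z_{jt}]&=0,\\
z_{jt}&=f_{z0}(x_{jt})+\epsilon^z_{jt},
&\qquad \E[\epsilon^z_{jt}\mid x_{jt}]&=0 .
\end{aligned}
\end{equation}
The target is $\theta_0=(\sigma_0,\alpha_0)\in\Theta=\Theta_\sigma\times\Theta_\alpha$,
written $\theta_{10}$ in \citet{jin2026}. The law of the data, the dimension $d_x$
and the functions $f_{u0},f_{z0}$ may change with $T$. The family $f$, the set
$\Theta$, the point $\theta_0$ and the dimension $d_z$ do not.

\subsection{Neyman Orthogonal Estimation of $\theta_0$}

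Split the markets into a fixed number of folds $I_1,\dots,I_L$, and compute
estimators $\hat f_z^l,\hat f_u^l$ from the markets outside $I_l$. For $t\in I_l$ let
\[
\hat\psi_t(\theta)=\E_J\big[(z_{jt}-\hat f_z^l(x_{jt}))\,
(y_{jt}(\sigma)-\alpha p_{jt}-\hat f_u^l(x_{jt}))\big].
\]
Given a weighting matrix $\hat W$, the estimator is
\begin{equation}\label{eq:estimator}
\check\theta\in\argmin_{\theta\in\Theta}\hat\Psi(\theta)'\hat W\hat\Psi(\theta),
\qquad \hat\Psi(\theta)=\E_T\hat\psi_t(\theta).
\end{equation}
The parameter enters the residual only through the increment
\[
D_{jt}(\theta)=y_{jt}(\sigma)-y_{jt}(\sigma_0)-(\alpha-\alpha_0)p_{jt},
\]
because
\begin{equation}\label{eq:residual}
y_{jt}(\sigma)-\alpha p_{jt}=D_{jt}(\theta)+f_{u0}(x_{jt})+\xi_{jt}.
\end{equation}
Write $\dot D_{jt}(\theta)=(\partial_\sigma y_{jt}(\sigma)',-p_{jt})'$ for its
gradient, and $\psi_t=\E_J\epsilon^z_{jt}\xi_{jt}$ for the true score, which has mean
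zero. At the true nuisance functions, the population moment, its transposed Jacobian
at $\theta_0$, and the score variance are
\[
\Psi(\theta)=\E\,\E_J\big[\epsilon^z_{jt}D_{jt}(\theta)\big],\qquad
G=\E\,\E_J\big[\dot D_{jt}(\theta_0)\epsilon_{jt}^{z\prime}\big],\qquad
\Omega=\E\psi_t\psi_t' .
\]

\subsection{Theory for the asymptotic normality of $\check\theta$}

\begin{condition}\label{c:reg}\leavevmode
\begin{enumerate}
\item The markets $(x_t,z_t,p_t,s_t)$, $t\le T$, are i.i.d.
\item Shares are generated as in Section~\ref{sec:blp}, and \eqref{eq:model} holds.
\item There is an open neighborhood $N\subset\Theta_\sigma$ of $\sigma_0$ such that,
for almost every $b$, $f(b,\cdot)$ is continuous on $\Theta_\sigma$ and continuously
differentiable on $N$, and
$\int\sup_{\sigma\in N}\norm{\partial_\sigma f(b,\sigma)}\,db<\infty$.
\end{enumerate}
\end{condition}

\begin{condition}[Boundedness]\label{c:bound}
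$\Theta$ is compact and has $\theta_0$ in its interior. Almost surely, $|\alpha_0|$,
$|p_{jt}|$, $|\xi_{jt}|$, $\norm{\epsilon^z_{jt}}_\infty$, $|f_{u0}(x_{jt})|$ and
$\norm{f_{z0}(x_{jt})}_\infty$ are at most $M$.
\end{condition}

\begin{condition}\label{c:id}\leavevmode
\begin{enumerate}
\item For each $r>0$ there is $\eta_r>0$, independent of $T$, such that
$\norm{\Psi(\theta)}\ge\eta_r$ for all $\theta\in\Theta$ with
$\norm{\theta-\theta_0}>r$.
\item $\hat W$ and the nonrandom matrix $W$ are symmetric positive definite,
$\hat W-W=o_p(1)$, and the eigenvalues of $W$ lie in $[c,C]$.
\end{enumerate}
\end{condition}

\begin{condition}\label{c:rank}
(i) $\lambda_{\min}(GG')\ge c$. \quad (ii) $\lambda_{\min}(\Omega)\ge c$.
\end{condition}

\begin{condition}\label{c:rate}
The errors
\[
a_z=\max_{j,l}\norm{\hat f^l_z(x_{jt})-f_{z0}(x_{jt})}_{L^2},\qquad
a_u=\max_{j,l}\norm{\hat f^l_u(x_{jt})-f_{u0}(x_{jt})}_{L^2}
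\]
satisfy $a_z+a_u=o_p(1)$ and $a_za_u=o_p(T^{-1/2})$.
\end{condition}

\begin{remark}\label{rem:general}
Each condition is implied by its counterpart in \citet{jin2026}. That paper asks
for two continuous derivatives of $f(b,\cdot)$ with integrable envelopes on all of
$\Theta_\sigma$, and for each of $a_z$ and $a_u$ to be $o_p(T^{-1/4})$.
\end{remark}

\begin{theorem}[Consistency]\label{t:cons}
Under Conditions \ref{c:reg}--\ref{c:id} and \ref{c:rate},
$\check\theta\to_p\theta_0$.
\end{theorem}

\begin{theorem}[Asymptotic Normality]\label{t:normal}
Under Conditions \ref{c:reg}--\ref{c:rate},
\[
P^{-1/2}\sqrt T(\check\theta-\theta_0)\to_d \mathcal N(0,I_{d_\sigma+1}),
\qquad P=(GWG')^{-1}GW\Omega WG'(GWG')^{-1}.
\]
\end{theorem}

\section{LASSO Estimation of Nuisance Parameters}\label{sec:lasso}

Let $\tilde z_{jt}=(z_{jt}',x_{jt}')'$, let $d_0\ge1$ be a sparsity index, and put
\[
\lambda_T=\sqrt{\log(d_x\vee T)/T},\qquad \rho_T=\sqrt{d_0}\,\lambda_T .
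\]
As in \citet{jin2026}, each training sample has size of order $T$, say
$|I_l^c|\ge c_0T$.

\subsection{Estimation}\label{sec:estimation}

Fix $l$ and let $I=I_l^c$. Each instrument $z_i$, $i\le d_z$, is regressed on the
controls, and price on the instruments and controls:
\begin{align*}
\hat\Pi_i&\in\argmin_\gamma\ \E_I(z_i-x'\gamma)^2+C_\Pi\lambda_T\norm{\gamma}_1,\\
\hat\beta_p&\in\argmin_\gamma\ \E_I(p-\tilde z'\gamma)^2+C_p\lambda_T\norm{\gamma}_1 .
\end{align*}
Set $\hat f_z^l(x)=(x'\hat\Pi_i)_{i\le d_z}$ and $\hat f_p=\tilde z'\hat\beta_p$. The
estimator of $f_{u0}$ takes two further steps.
\begin{itemize}
\item Step A. With
$\hat g(\theta,\beta)=\E_I\,\tilde z\,(y(\sigma)-\alpha p-x'\beta)$ and
$\lambda_A=C_A\sqrt{d_0\log((d_x+d_z)\vee T)/T}$, let
\[
(\tilde\theta,\tilde\beta)\in\argmin_{\theta\in\Theta,\ \beta\in\R^{d_x}}\
\norm{\hat g(\theta,\beta)}_\infty+\lambda_A\norm{\beta}_1,
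\qquad \tilde\theta=(\tilde\sigma,\tilde\alpha).
\]
\item Step B. Set $\hat f_u^l(x)=x'\hat\beta$, where
\[
(\hat\alpha,\hat\beta)\in\argmin_{\alpha\in\R,\ \beta\in\R^{d_x}}\
\E_I\big(y(\tilde\sigma)-\alpha\hat f_p-x'\beta\big)^2+C_\beta\lambda_T\norm{\beta}_1 .
\]
\end{itemize}

\subsection{Theory for the convergence rates}

\begin{condition}\label{c:price}
$p_{jt}=f_{p0}(x_{jt},z_{jt})+\epsilon^p_{jt}$, where
$\E[\epsilon^p_{jt}\tilde z_{jt}]=0$ and $\E[\epsilon^p_{jt}f_{p0}(x_{jt},z_{jt})]=0$.
\end{condition}

\begin{condition}[Boundedness]\label{c:bound2}
Condition \ref{c:bound} holds. Almost surely, $\norm{x_{jt}}_\infty$ and
$|f_{p0}(x_{jt},z_{jt})|$ are at most $M$. The coefficients in
Condition~\ref{c:sparse} satisfy $\norm{\beta_0}_1\le M$ and $\norm{\Pi_0}_1\le M$.
\end{condition}

\begin{condition}[Approximate sparsity]\label{c:sparse}
$\rho_T=o(T^{-1/4})$, and
\[
f_{u0}(x_{jt})=x_{jt}'\beta_0+r^u_{jt},\qquad
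f_{z0}(x_{jt})=\Pi_0x_{jt}+r^z_{jt},\qquad
f_{p0}(x_{jt},z_{jt})=\tilde z_{jt}'\beta_{p0}+r^p_{jt},
\]
where each of $\beta_0,\Pi_0,\beta_{p0}$ has at most $d_0$ nonzero entries and
$\E\big[|r^u_{jt}|^2+\norm{r^z_{jt}}^2+|r^p_{jt}|^2\big]\lesssim d_0/T$.
\end{condition}

\begin{condition}[Sparse eigenvalues]\label{c:se}
There are integers $\ell_T\to\infty$ and a constant $\underline\phi>0$ such that,
w.p.a.1, for every $l$ and for both $q_{jt}=\tilde z_{jt}$ and
$q_{jt}=(f_{p0}(x_{jt},z_{jt}),x_{jt}')'$,
\[
\E_{I_l^c}(q'h)^2\ge\underline\phi\,\norm{h}^2
\quad\text{whenever }\norm{h}_0\le\ell_Td_0 .
\]
\end{condition}

\begin{remark}\label{rem:lasso}
\citet{jin2026} also bounds the largest eigenvalue of $\E x_{jt}x_{jt}'$ and the
maximal sparse eigenvalues, and notes that the latter bound rules out controls with
a common positive correlation. We need neither bound.
\end{remark}

\begin{theorem}\label{t:nuisance}
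Let Conditions \ref{c:reg}, \ref{c:id}(i), \ref{c:rank}(i) and
\ref{c:price}--\ref{c:se} hold. If $C_A>0$ and $C_\Pi,C_p,C_\beta$ are sufficiently
large constants, the estimators of Section~\ref{sec:estimation} satisfy
\[
a_z+a_u\lesssim_P\sqrt{\frac{d_0\log(d_x\vee T)}{T}}=o(T^{-1/4}).
\]
\end{theorem}

\subsection{Inference}

Let $\check\theta_{\rm id}$ be the estimator \eqref{eq:estimator} with
$\hat W=W=I_{d_z}$, and let
$\hat\Omega=\E_T\hat\psi_t(\check\theta_{\rm id})\hat\psi_t(\check\theta_{\rm id})'$.
Let $\check\theta_{\rm opt}$ be the estimator with $\hat W=\hat\Omega^{-1}$ and
$W=\Omega^{-1}$. For either choice of $\check\theta$, define $\hat P$ by substituting
$\hat W$, $\hat\Omega$ and $\hat G=(\partial_\theta\hat\Psi(\check\theta))'$ into the
formula for $P$. The proof shows that these objects exist w.p.a.1.

\begin{corollary}\label{cor:inference}
Assume the conditions of Theorem~\ref{t:nuisance} and Condition~\ref{c:rank}(ii).
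Then $\hat\Omega-\Omega=o_p(1)$, and for both $\check\theta=\check\theta_{\rm id}$ and
$\check\theta=\check\theta_{\rm opt}$,
\[
\hat P-P=o_p(1),\qquad
\hat P^{-1/2}\sqrt T(\check\theta-\theta_0)\to_d \mathcal N(0,I_{d_\sigma+1}).
\]
\end{corollary}

\begin{remark}\label{rem:inference}
\citet{jin2026} further assumes that $G$ and $\Omega$ converge and that the
approximation errors are pointwise of order $\sqrt{d_0/T}$. Our proof uses neither.
It relies on the LASSO only through Condition~\ref{c:rate}, so it applies to any
learner that meets that condition.
\end{remark}

\section{Conclusion}\label{sec:conclusion}

The nonlinearity and the high dimension of this model can be handled separately.
The nonlinearity sits in the increment $D_{jt}$, a fixed continuous function on a
compact set. The high dimension calls only for one entrywise bound on a Gram matrix
and one deterministic LASSO inequality. The share function enters the proofs only
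through Lemma~\ref{l:inverse}. Its proof is unchanged if $b$ is a vector multiplying
a fixed number of bounded characteristics, so the results cover that specification
as well.

\appendix

\section{Appendix: Lemmas}

Fix a closed ball $B$ of positive radius, centered at $\theta_0$ and contained in
$N\times\operatorname{int}\Theta_\alpha$.

\begin{lemma}[Share inversion]\label{l:inverse}
Under Conditions \ref{c:reg} and \ref{c:bound}, almost surely the functions $D_{jt}$
on $\Theta$ and $\dot D_{jt}$ on $B$ are bounded by a constant and have a common
modulus of continuity $\omega$. Here $\omega$ is nonrandom, nondecreasing and
independent of $T$, and $\omega(r)\to0$ as $r\to0$.
\end{lemma}

The next lemma is used for both $\check\theta$ and $\tilde\theta$. The vectors
$v_{jt}$ may depend on the whole sample in any way.

\begin{lemma}[Identification in the sample]\label{l:id}
Let Conditions \ref{c:reg} and \ref{c:bound} hold. Let $I$ be a nonrandom set of
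markets with $|I|\to\infty$, let $v_{jt}$ be random vectors with
$\E_I\norm{v-\epsilon^z}=o_p(1)$, and put $H(\theta)=\E_I\,vD(\theta)$.
\begin{enumerate}
\item $\sup_{\theta\in\Theta}\norm{H(\theta)-\Psi(\theta)}=o_p(1)$.
\item There is $\varepsilon_T=o_p(1)$ such that, for all $\theta\in B$ and with
$r=\norm{\theta-\theta_0}$,
\[
\norm{\partial_\theta H(\theta)-G'}\le C\omega(r)+\varepsilon_T,\qquad
\norm{H(\theta)-G'(\theta-\theta_0)}\le(C\omega(r)+\varepsilon_T)\,r .
\]
\item If Conditions \ref{c:id}(i) and \ref{c:rank}(i) also hold, then w.p.a.1
\[
\norm{\theta-\theta_0}\le C\norm{H(\theta)}\quad\text{for all }\theta\in\Theta .
\]
\end{enumerate}
\end{lemma}

The last lemma is deterministic, so it applies directly to estimated regressors.

\begin{lemma}[LASSO]\label{l:lasso}
Let $Y=X\gamma_0+a+e\in\R^n$ and $\zeta=X'e/n$. Let $\hat\gamma$ minimize
$\norm{Y-X\gamma}_n^2+\lambda\norm{\gamma_{\mathcal P}}_1$, where $\mathcal P$ is the
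set of penalized coordinates, and let $S$ contain $\mathcal P^c$ and the support of
$\gamma_0$. Suppose that $K,\tau,\lambda>0$, $\kappa\in(0,1]$ and an integer $m\ge1$
satisfy
\begin{enumerate}[label=(\alph*)]
\item $\norm{X_k}_n\le K$ for each column $X_k$, and $\norm{Xv}_n\ge\kappa\norm{v}$
whenever $\norm{v}_0\le m$;
\item $\norm{\zeta_{S^c}}_\infty\le\lambda/4$ and
$\norm{a}_n+\norm{\zeta_S}+\lambda\sqrt{|S|}\le\tau$;
\item $8K\tau\le\kappa\lambda\sqrt m$.
\end{enumerate}
Then $h=\hat\gamma-\gamma_0$ obeys
\[
\norm{Xh}_n\le2\tau/\kappa,\qquad
\lambda\norm{h}_1\le4\tau^2/\kappa^2,\qquad
\norm{h}\le3\tau/\kappa^2 .
\]
\end{lemma}

\section{Appendix: Proofs of Lemmas}

\begin{proof}[Proof of Lemma \ref{l:inverse}]
By Scheff\'e's lemma, $\sigma\mapsto f(\cdot,\sigma)$ is continuous into $L^1$. The
map $\pi$ and its Jacobian $\diag(\pi)-\pi\pi'$ are bounded and continuous. Hence,
with $q=(y,p,\sigma)\in\R^J\times\R^J\times\Theta_\sigma$, the function
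\[
F(u,q)=f_s(p,u,\sigma)-f_s(p,y,\sigma_0)
\]
and its derivative $\partial_uF$ are jointly continuous. By dominated convergence,
so is $\partial_\sigma F$ for $\sigma\in N$. The matrix $\partial_uF$ is positive
definite, because for $v\ne0$ the Cauchy--Schwarz inequality gives
\[
v'(\diag(\pi)-\pi\pi')v\ge\Big(1-\sum_j\pi_j\Big)\sum_j\pi_jv_j^2>0 .
\]

Let $u(q)$ be the unique zero of $F(\cdot,q)$. It is continuous in $q$, by the usual
contraction argument. Indeed, fix $q_*$ and let $A=\partial_uF(u(q_*),q_*)$. For each
small $r>0$ and all $q$ close enough to $q_*$, the map $u\mapsto u-A^{-1}F(u,q)$ is
$\frac12$-Lipschitz on the closed $r$-ball around $u(q_*)$ and moves the center by at
most $r/2$. It therefore has a fixed point in that ball, which must be $u(q)$. For
$\sigma\in N$, the implicit function theorem with $(y,p)$ held fixed gives
$\partial_\sigma u=-(\partial_uF)^{-1}\partial_\sigma F$, which is also continuous
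in $q$.

Now $y_t(\sigma)=u(y_t,p_t,\sigma)$, and by Condition~\ref{c:bound} the vector
$(y_t,p_t)$ lies in a fixed compact set $\mathcal K$. So $D_{jt}$ and $\dot D_{jt}$
are continuous functions of $(y_t,p_t,\theta)$, not depending on $T$, on the compact
sets $\mathcal K\times\Theta$ and $\mathcal K\times B$. Such functions are bounded and
uniformly continuous.
\end{proof}

\begin{proof}[Proof of Lemma \ref{l:id}]
Since $D$ and $\dot D$ are bounded, replacing $v$ by $\epsilon^z$ changes $H$ on
$\Theta$, and $\partial_\theta H$ on $B$, by $o_p(1)$ uniformly. For (i) and the first
bound in (ii) we may thus take $v=\epsilon^z$. Then $H$, $\Psi$ and $\partial_\theta H$
have modulus of continuity $C\omega$. Chebyshev's inequality gives
$H(\theta)-\Psi(\theta)=o_p(1)$ for each $\theta$, and
$\partial_\theta H(\theta_0)-G'=o_p(1)$. The latter proves the first bound in (ii).
Applying the former on a finite $r$-net of $\Theta$ gives
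$\sup_\Theta\norm{H-\Psi}\le C\omega(r)+o_p(1)$ for every $r>0$, which proves (i).

Return to general $v$. As $H(\theta_0)=0$, integrating the first bound in (ii) along
the segment from $\theta_0$ to $\theta$ gives the second.

For (iii), Condition~\ref{c:rank}(i) gives
$\norm{G'(\theta-\theta_0)}\ge\sqrt c\,\norm{\theta-\theta_0}$. By (ii) there is a
fixed $r>0$ such that, w.p.a.1,
$\norm{H(\theta)}\ge\frac12\sqrt c\,\norm{\theta-\theta_0}$ whenever
$\norm{\theta-\theta_0}\le r$. On the rest of $\Theta$, part (i) and
Condition~\ref{c:id}(i) give, w.p.a.1,
$\norm{H(\theta)}\ge\eta_r/2\ge\eta_r\norm{\theta-\theta_0}/(2\operatorname{diam}\Theta)$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{l:lasso}]
Assume $h\ne0$. Draw a coordinate $k$ with probability $|h_k|/\norm{h}_1$, and form
the vector with entry $\norm{h}_1\sign(h_k)$ at $k$ and zeros elsewhere. Let $V$ be the
average of $m$ independent such vectors. Then $\E V=h$ and $\norm{V}_0\le m$, so by (a)
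\begin{equation}\label{eq:maurey}
\kappa^2\norm{h}^2\le\kappa^2\,\E\norm{V}^2\le\E\norm{XV}_n^2
=\norm{Xh}_n^2+\E\norm{X(V-h)}_n^2\le\norm{Xh}_n^2+\frac{K^2\norm{h}_1^2}{m}.
\end{equation}
Thus both $\norm{h}$ and $\norm{Xh}_n$ are at most
$Q:=\kappa^{-1}\big(\norm{Xh}_n+K\norm{h}_1/\sqrt m\big)$.

Comparing the criterion at $\hat\gamma$ and at $\gamma_0$ gives
\[
\norm{Xh}_n^2\le2\norm{a}_n\norm{Xh}_n+2\zeta'h+\lambda\norm{h_S}_1-\lambda\norm{h_{S^c}}_1 .
\]
Here $2\zeta'h\le2\norm{\zeta_S}\norm{h}+\frac\lambda2\norm{h_{S^c}}_1$ and
$\norm{h_S}_1\le\sqrt{|S|}\,\norm{h}$. So (b) and then (c) yield
\[
\norm{Xh}_n^2+\frac\lambda2\norm{h}_1
\le2\norm{a}_n\norm{Xh}_n+2\big(\norm{\zeta_S}+\lambda\sqrt{|S|}\big)\norm{h}
\le2\tau Q\le\frac{2\tau}{\kappa}\norm{Xh}_n+\frac\lambda4\norm{h}_1 .
\]
That is, $(\norm{Xh}_n-\tau/\kappa)^2+\frac\lambda4\norm{h}_1\le\tau^2/\kappa^2$. This
gives the first two bounds. Inserting them in $\norm{h}\le Q$ and using (c) gives the
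third.
\end{proof}

\section{Appendix: Proofs of Main Theorems}

\begin{proof}[Proof of Theorems \ref{t:cons} and \ref{t:normal}]
For $t\in I_l$ let $\delta^z_{jt}=\hat f^l_z(x_{jt})-f_{z0}(x_{jt})$ and
$\delta^u_{jt}=\hat f^l_u(x_{jt})-f_{u0}(x_{jt})$, and put $v=\epsilon^z-\delta^z$. By
\eqref{eq:residual},
\begin{equation}\label{eq:split}
\hat\psi_t(\theta)=\psi_t+\E_J\big[vD(\theta)
-(\delta^z\xi+\epsilon^z\delta^u)+\delta^z\delta^u\big].
\end{equation}

\step{Step 1: Cross-fitting.} We claim that
\begin{equation}\label{eq:cross}
\E_{JT}\big(\norm{\delta^z}^2+|\delta^u|^2\big),\quad
\sqrt T\,\E_{JT}\norm{\delta^z\delta^u},\quad
\sqrt T\,\E_{JT}(\delta^z\xi+\epsilon^z\delta^u)
\quad\text{are all }o_p(1).
\end{equation}
It suffices to treat the contribution of one product $j$ and one fold $I_l$.
Condition on the markets outside $I_l$. The first contribution has conditional mean
at most $a_z^2+a_u^2$. The second has conditional mean at most $\sqrt T a_za_u$, by
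the Cauchy--Schwarz inequality. The summands of the third are conditionally
independent, and centered by \eqref{eq:model}, so its conditional second moment is at
most $C(a_z^2+a_u^2)$. These three bounds are $o_p(1)$. The claim follows, since any
$Z\ge0$ with $\E[Z\mid\mathcal F]=o_p(1)$ satisfies
$\E\min(Z,1)\le\E\min(\E[Z\mid\mathcal F],1)\to0$.

Hence Lemma~\ref{l:id} applies to $H(\theta)=\E_{JT}\,vD(\theta)$, and
\eqref{eq:split} gives
\begin{equation}\label{eq:moment}
\hat\Psi(\theta)=\hat\Psi(\theta_0)+H(\theta),\qquad
\hat\Psi(\theta_0)=\E_T\psi_t+o_p(T^{-1/2})=O_p(T^{-1/2}).
\end{equation}

\step{Step 2: Rate.} By \eqref{eq:estimator} and Condition~\ref{c:id}(ii),
$\norm{\hat\Psi(\check\theta)}\lesssim_P\norm{\hat\Psi(\theta_0)}$. So
$\hat\Psi(\check\theta)$ and $H(\check\theta)$ are $O_p(T^{-1/2})$.
Lemma~\ref{l:id}(i) gives $\Psi(\check\theta)=o_p(1)$, and Condition~\ref{c:id}(i) then
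proves Theorem~\ref{t:cons}. Under Condition~\ref{c:rank}, Lemma~\ref{l:id}(iii) gives
$\check\theta-\theta_0=O_p(T^{-1/2})$.

\step{Step 3: Limit.} W.p.a.1, $\check\theta\in B$, and so
$(\partial_\theta H(\check\theta))'\hat W\hat\Psi(\check\theta)=0$. By
Lemma~\ref{l:id}(ii), $(\partial_\theta H(\check\theta))'\hat W=GW+o_p(1)$, where $G$ is
bounded. With Step 2 this gives $GW\hat\Psi(\check\theta)=o_p(T^{-1/2})$. The same
lemma and \eqref{eq:moment} give
$\hat\Psi(\check\theta)=\E_T\psi_t+G'(\check\theta-\theta_0)+o_p(T^{-1/2})$. Since
$(GWG')^{-1}$ is bounded,
\[
\sqrt T(\check\theta-\theta_0)=-\sqrt T\,\E_T A\psi_t+o_p(1),
\qquad A=(GWG')^{-1}GW .
\]
We have $P=A\Omega A'$, and $\norm{u}=\norm{GA'u}\le C\norm{A'u}$ for every $u$. So
$P^{-1/2}$ is bounded by Condition~\ref{c:rank}(ii). For each $T$, the vectors
$P^{-1/2}A\psi_t$ are therefore i.i.d., centered and bounded by a constant, with
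identity covariance. Lindeberg's theorem completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:nuisance}]
Fix $l$, and let $I=I_l^c$ and $n=J|I|$. We identify each variable with its vector of
$n$ training values, and take $T$ large.

\step{Step 1: One concentration bound.} The vector
$U=(x',z',\epsilon^{z\prime},\xi,\epsilon^p,f_{u0},f_{p0})'$ has $d_x+2d_z+4$ entries,
each bounded by $2M$. Markets are independent, so by Hoeffding's inequality each
entry of $\E_IUU'$ differs from its mean by more than $C_0\lambda_T$ with probability at
most $2\exp(-c_0TC_0^2\lambda_T^2/(32M^4))$. Choose $C_0$ to make this
$2(d_x\vee T)^{-3}$. A union bound, and Markov's inequality for the approximation
errors, show that w.p.a.1
\begin{equation}\label{eq:event}
\norm{\E_IUU'-\E\,\E_JUU'}_\infty\le C_0\lambda_T,\qquad
\E_I\big(|r^u|^2+\norm{r^z}^2+|r^p|^2\big)\le\rho_T^2 .
\end{equation}
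By \eqref{eq:model} and Condition~\ref{c:price}, the averages
\begin{equation}\label{eq:noise}
\E_I\,\xi\,(\tilde z',\epsilon^{z\prime},f_{p0}),\qquad
\E_I\,\epsilon^z(x',f_{u0}),\qquad
\E_I\,\epsilon^p(\tilde z',f_{p0})
\end{equation}
have mean zero, so under \eqref{eq:event} their entries are at most $C_0\lambda_T$ in
absolute value. Moreover, Lemma~\ref{l:id} applies with $v=z-\Pi_0x=\epsilon^z+r^z$.
From now on we work on the event where \eqref{eq:event}, the bound in
Condition~\ref{c:se}, and the bound in Lemma~\ref{l:id}(iii) for this $v$ all hold.
The rest of the proof is deterministic.

\step{Step 2: The preliminary estimator.} The vector
$\hat g(\theta_0,\beta_0)=\E_I\tilde z(\xi+r^u)$ has sup norm at most
$C_0\lambda_T+2M\rho_T$. Also $\lambda_A\asymp\rho_T$ and $\norm{\beta_0}_1\le M$. So the
minimum in Step A is $\lesssim\rho_T$, which gives
\[
\norm{\hat g(\tilde\theta,\tilde\beta)}_\infty\lesssim\rho_T,\qquad
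\norm{\tilde\beta}_1\lesssim1 .
\]
In particular $R=\xi+f_{u0}-x'\tilde\beta$ is bounded. Since
$v=(I_{d_z},-\Pi_0)\tilde z$, equation \eqref{eq:residual} gives
\[
H(\tilde\theta)=(I_{d_z},-\Pi_0)\,\hat g(\tilde\theta,\tilde\beta)
-\E_I\epsilon^zR-\E_Ir^zR .
\]
Each term on the right has norm $\lesssim\rho_T$: the first because
$\norm{\Pi_0}_1\le M$, the second by \eqref{eq:noise} and
$\norm{\tilde\beta}_1\lesssim1$, and the third by \eqref{eq:event}.
Lemma~\ref{l:id}(iii) yields $\norm{\tilde\theta-\theta_0}\lesssim\rho_T$. As $\dot D$ is
bounded on $B$,
\begin{equation}\label{eq:yerror}
\norm{y(\tilde\sigma)-y(\sigma_0)}_n=\norm{D(\tilde\sigma,\alpha_0)}_n\lesssim\rho_T .
\end{equation}

\step{Step 3: The LASSO regressions.} Let $C_\Pi,C_p,C_\beta\ge4(1+M)C_0$. We apply
Lemma~\ref{l:lasso} with $m=\ell_Td_0$, $K=2M+1$,
$\kappa=\min(1,\frac12\underline\phi^{1/2})$ and $\tau=C\rho_T$. In each case $S$ is the
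support of $\gamma_0$ together with any unpenalized coordinate, so
$\lambda\sqrt{|S|}\lesssim\rho_T$. Hypothesis (c) holds for large $T$, since
$\lambda\sqrt m\asymp\sqrt{\ell_T}\,\rho_T$. Once (a) and (b) are checked, the lemma
gives
\begin{equation}\label{eq:rates}
\norm{Xh}_n+\norm{h}\lesssim\rho_T,\qquad \norm{h}_1\lesssim d_0\lambda_T .
\end{equation}

For instrument $i$ take $(X,a,e)=(x,r^z_i,\epsilon^z_i)$, with $\gamma_0$ the $i$-th row
of $\Pi_0$. For price take $(X,a,e)=(\tilde z,r^p,\epsilon^p)$, with
$\gamma_0=\beta_{p0}$. In both cases (a) follows from Conditions~\ref{c:bound2} and
\ref{c:se}. Hypothesis (b) holds because $\norm{a}_n\le\rho_T$ and
$\norm{\zeta}_\infty\le C_0\lambda_T$. In particular
$\norm{\hat f_p-f_{p0}}_n\lesssim\rho_T$.

For Step B take $Y=y(\tilde\sigma)$, $X=(\hat f_p,x)$, $\gamma_0=(\alpha_0,\beta_0')'$ and
\[
a=\big(y(\tilde\sigma)-y(\sigma_0)\big)+r^u+\alpha_0(f_{p0}-\hat f_p),\qquad
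e=\xi+\alpha_0\epsilon^p .
\]
Replacing the column $f_{p0}$ by $\hat f_p$ changes $\norm{Xu}_n$ by at most
$C\rho_T\norm{u}$ for every $u$, so (a) again follows from
Conditions~\ref{c:bound2} and \ref{c:se}. For (b), we have $\norm{a}_n\lesssim\rho_T$ by
\eqref{eq:yerror}, while \eqref{eq:noise} and the boundedness of $e$ give
\[
\norm{\E_Ixe}_\infty\le(1+M)C_0\lambda_T,\qquad
|\E_I\hat f_pe|\le|\E_If_{p0}e|+\norm{\hat f_p-f_{p0}}_n\norm{e}_n\lesssim\rho_T .
\]
The second, cruder bound suffices because the coordinate of $\hat f_p$ lies in $S$.
Hence \eqref{eq:rates} holds for Step B too, and
$\norm{x'(\hat\beta-\beta_0)}_n\le\norm{Xh}_n+K\norm{h}\lesssim\rho_T$.

\step{Step 4: Population norms.} Let $\Delta$ be $\hat\beta-\beta_0$ or the error of
some $\hat\Pi_i$. By \eqref{eq:event} and Step 3,
\[
\Delta'\,\E\,\E_J[xx']\,\Delta\le\norm{x'\Delta}_n^2+C_0\lambda_T\norm{\Delta}_1^2
\lesssim\rho_T^2(1+d_0\lambda_T)\lesssim\rho_T^2 ,
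\]
because $d_0\lambda_T\le\sqrt T\rho_T^2\to0$. As $J$ is fixed,
$\norm{x_{jt}'\Delta}_{L^2}\lesssim\rho_T$ for each $j$. Adding the approximation errors,
whose $L^2$ norms are $\lesssim\sqrt{d_0/T}$, proves the theorem.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:inference}]
Theorem~\ref{t:nuisance} gives Condition~\ref{c:rate}, so Theorem~\ref{t:normal} and its
proof apply to $\check\theta_{\rm id}$. Evaluate \eqref{eq:split} at
$\check\theta_{\rm id}$. The terms $vD(\check\theta_{\rm id})$ and
$\delta^z\xi+\epsilon^z\delta^u$ have sample mean square $o_p(1)$, by \eqref{eq:cross} and
$|D_{jt}(\check\theta_{\rm id})|\le\omega(\norm{\check\theta_{\rm id}-\theta_0})$. For the
last term, a sum of squares of nonnegative numbers is at most the square of their
sum, so \eqref{eq:cross} gives
\[
\E_{JT}\norm{\delta^z\delta^u}^2\le JT\big(\E_{JT}\norm{\delta^z\delta^u}\big)^2=o_p(1).
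\]
Thus $\E_T\norm{\hat\psi_t(\check\theta_{\rm id})-\psi_t}^2=o_p(1)$. Since $\psi_t$ is
bounded, the Cauchy--Schwarz and Chebyshev inequalities give
$\hat\Omega=\E_T\psi_t\psi_t'+o_p(1)=\Omega+o_p(1)$.

The eigenvalues of $\Omega$ lie in $[c,C]$. So $\hat W=\hat\Omega^{-1}$, replaced by
$I_{d_z}$ on the vanishing event that $\hat\Omega$ is singular, satisfies
Condition~\ref{c:id}(ii). Theorem~\ref{t:normal} therefore applies to
$\check\theta_{\rm opt}$ as well. For both estimators, $\hat G-G=o_p(1)$ by
Lemma~\ref{l:id}(ii).

Finally, $P$ and $P^{-1/2}$ are continuous functions of $(G,W,\Omega)$ on the open set
where $G$ has full row rank and $W,\Omega$ are positive definite. As $T$ varies,
$(G,W,\Omega)$ stays in a compact subset of that set. Uniform continuity near this
subset gives $\hat P-P=o_p(1)$ and $\hat P^{-1/2}-P^{-1/2}=o_p(1)$. Since
$\sqrt T(\check\theta-\theta_0)=O_p(1)$, Slutsky's lemma finishes the proof.
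\end{proof}

\end{document}
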